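# OPTIMAL POLICY-UPDATE COMPLEXITY AT MINIMAX REGRET IN LINEAR CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How often must a linear contextual bandit learner change its policy to stay within a constant factor of minimax regret? Can this number be determined exactly? Consider $T$ rounds, dimension $d$, at most $K$ actions per round, and oblivious adversarial contexts, and put $q=\min\{d,\log K\}$. The best previous update bound exceeds the known lower bound by a factor of order $\log\log q$. We remove this factor. Our horizon-free algorithm `MOVE` has regret $\mathcal O(\sqrt{dTq\log(1+T/d)})$ and makes $\mathcal O(d\log(1+T/d)/\log(2+q))$ updates on every sample path. For large action sets we also find the leading constant: if $\log K\ge d$, $T\ge d^{3+\delta}$, and $d\to\infty$, then $(1+o(1))\,d\log(T/d^2)/\log d$ updates are necessary and sufficient. The main tools are a volume inequality for stale designs and a masking lemma that lets many elimination layers share one sample.

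## 1 INTRODUCTION

For linear contextual bandits with oblivious contexts, the minimax regret has order $\sqrt{dTq\log(1+T/d)}$ when $T\ge d^{2+\delta}$, where $q=\min\{d,\log K\}$. Li et al. (2024) came within iterated logarithms of this rate, and Anonymous (2027) attained it with the algorithm `GATE`. The main theorem of that paper also bounds the number of policy updates by

$$\mathcal O\left(\frac{d\log(1+T/d)}{\log(2+q)}\cdot\log(2+\log(2+q))\right).$$

The accompanying lower bound is $\Omega(d\log T/\log(2+q))$.

The gap reflects the structure of layered elimination. About $\log\log q$ layers work near the target accuracy. Each keeps its own data to preserve independence, so each may request as many updates as the lower bound allows for the whole algorithm.

We study two questions:

1. *Can regret and policy updates be optimal up to constant factors at the same time?*
2. *What is the leading constant in the optimal number of updates?*

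**Our contributions.** We settle the first question in both action regimes and the second in the large-action regime.

- **Optimal order of updates.** `MOVE` (Masked-Observation Volumetric Elimination) removes the factor $\log(2+\log(2+q))$. It keeps the second-moment, pathwise, and horizon-free guarantees of `GATE` (Theorem 1).
- **Exact leading constant for large action sets.** `TRIG` (TRace-triggered Inverse-Gap weighting) attains minimax regret with at most $d\log(1+T/d^2)/\log(1+d)$ updates. A new lower bound matches this up to a factor $1+o(1)$ (Theorems 2 and 3).
- **Larger regret budgets.** For every $\Gamma\ge2+q$ and long enough horizons, regret of order $\sqrt{dT\Gamma\log(1+T/d)}$ takes $\Theta(d\log T/\log\Gamma)$ updates (Corollary 1).

## 2 RELATED WORK

**Sequential linear contextual bandits.** Independent elimination layers come from Auer (2002) and Chu et al. (2011), and layer-dependent confidence levels from Li et al. (2024). Inverse-gap weighting is due to Abe & Long (1999). Foster et al. (2021) extended it to large linear action sets, and Zhu et al. (2022) introduced the reweighted design that `TRIG` uses. Jin (2026) studies adaptively chosen action sets, where the rates differ.

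**Batched learning and limited adaptivity.** Determinant triggers appear in Abbasi-Yadkori et al. (2011), and triggers based on summed stale variances in Calandriello et al. (2020). For a regret inflation $C$, up to powers of $\log T$, Ruan et al. (2021) use $\mathcal O(d\log d\log T/\log C)$ switches and prove that $\Omega(d\log T/\log(Cd\log T))$ are needed. Stochastic contexts permit far fewer updates (Ruan et al., 2021; Yu & Oh, 2026).

The closest work is Anonymous (2027). We take from it the protocol, layer-specific refreshes, larger update thresholds for coarser layers, the accounting of errors beyond a radius, a compensator argument, and doubling with retained data. The principle that staleness should enter regret additively is also theirs.

Table 1: Upper bounds for oblivious contexts.

| Algorithm | Regret | Policy updates |
|---|---|---|
| RS-OFUL (Abbasi-Yadkori et al., 2011) | $\mathcal O(d\sqrt T\log(1+T/d))$ | $\mathcal O(d\log(1+T/d))$ |
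| `GATE` (Anonymous, 2027) | $\mathcal O(\sqrt{dTq\log(1+T/d)})$ | $\mathcal O\big(\frac{d\log(1+T/d)\log(2+\log(2+q))}{\log(2+q)}\big)$ |
| `MOVE` (ours) | $\mathcal O(\sqrt{dTq\log(1+T/(dq))})$ | $\le131\,\frac{d\log(1+T/d)}{\log(2+q)}$ |
| `TRIG` (ours) | $\mathcal O(d\sqrt{T\log(2+T/d^2)})$ | $\le\frac{d\log(1+T/d^2)}{\log(1+d)}$ |

**Volume and randomization methods.** Our pivot search is the determinant local search behind rank-revealing factorizations (Gu & Eisenstat, 1996) and barycentric spanners (Awerbuch & Kleinberg, 2008). Adding noise to limit selection bias is an idea from adaptive data analysis (Dwork et al., 2015; Russo & Zou, 2016). Our lower bound uses the geometric mean decomposition (Jiang et al., 2005).

## 3 PRELIMINARIES AND MAIN RESULTS

### 3.1 Model and feedback protocol

We use the model of Anonymous (2027). In round $t$ the learner sees features $x_{t,a}\in\mathbb R^d$ for $a\in[K_t]$, where $1\le K_t\le K$ and $K\ge2$. It picks $a_t$ and earns $r_t=x_{t,a_t}^\top\theta_\star+\eta_t$. Its regret is

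$$R_T=\sum_{t=1}^T\max_{a\in[K_t]}(x_{t,a}-x_{t,a_t})^\top\theta_\star .$$

Within a round we write $x_a=x_{t,a}$ and $\mu(a)=x_a^\top\theta_\star$. The letter $C$ denotes universal constants.

**Assumption 1.** *The parameter and all features are chosen in advance and have Euclidean norm at most one. The variables $\eta_t$ are independent, have mean zero, and are 1-sub-Gaussian.*

**Definition 1 (Policy updates).** *The rounds are divided into batches. Throughout a batch, one fixed randomized rule maps the current action set to an action. A monitor may end the batch using everything observed so far, which excludes the rewards of that batch. These rewards are then revealed and a new rule is chosen. The number of such changes, not counting initialization, is $S_T$.*

Our lower bound covers the larger class of *batched-feedback learners*. Their actions may depend on the whole observed history, but they see rewards only by making a query, which reveals all pending rewards. We write $Q_T$ for the number of nonterminal queries.

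### 3.2 Upper bounds and a matching lower bound

**Theorem 1 (Regret and policy updates).** *Let Assumption 1 hold, and let $d,T\ge1$ and $\Gamma\ge2+q$. Then `MOVE` with known horizon obeys Definition 1 and satisfies*

$$\|R_T\|_{L_2}\le C\sqrt{dT\Gamma\log\Big(1+\frac T{d\Gamma}\Big)},\qquad S_T\le129\,\frac{d\log(1+T/d)}{\log\Gamma}\quad\text{pathwise}.$$

*Horizon-free `MOVE` satisfies the same regret bound for every fixed $T$ and makes at most $\log_2(1+T/d)$ further updates. In particular, for $\Gamma=2+q$ it satisfies*

$$\mathbb ER_T\le\|R_T\|_{L_2}\le C\sqrt{dTq\log(1+T/d)},\qquad S_T\le131\,\frac{d\log(1+T/d)}{\log(2+q)},\tag{1}$$

*where the update bound holds on every path for all $T$ simultaneously.*

**Theorem 2 (Leading constant one).** *Let Assumption 1 hold and let $\Gamma\ge\min\{d,K\}$. Then `TRIG` with known horizon obeys Definition 1 and satisfies*

$$\mathbb ER_T\le9\sqrt{dT\Gamma\,[1+\log(1+T/d^2)]},\qquad S_T\le\min\left\{\frac{d\log(1+T/d^2)}{\log(1+\Gamma)},\ \frac T{d\Gamma}\right\}\quad\text{pathwise}.$$

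Below, $\nu$ ranges over the instances allowed by Assumption 1.

**Theorem 3 (Feedback lower bound).** *Let $d,K\ge2$ and $0<\kappa\le1/34$, and let $n$ be an integer with $d-1\le n\le T$. Every batched-feedback learner with $\sup_\nu\mathbb E_\nu Q_T\le(1-17\kappa)n$ satisfies*

$$\Big(\sup_\nu\mathbb E_\nu R_T\Big)^2\ge\frac{\kappa^3}2\,nT\left[\Big(1+\frac{\kappa T}{32dn}\Big)^{(d-1)/n}-1\right].$$

Fix a sufficiently large constant $C_{\rm reg}$. Let $S^\star(\Gamma)$ be the infimum of $\sup_\nu\mathbb E_\nu S_T$ over learners with

$$\sup_\nu\mathbb E_\nu R_T\le C_{\rm reg}\sqrt{dT\Gamma\log(1+T/d)}.\tag{2}$$

Proposition 1 of Anonymous (2027) states that the minimax regret is $\Theta_\delta(\sqrt{dTq\log(1+T/d)})$ for $d,K\ge2$ and $T\ge d^{2+\delta}$. Hence $\Gamma=2+q$ corresponds to constant-factor minimax regret.

**Corollary 1 (Policy-update complexity).** *Fix $\delta>0$. Let $d\ge2$, $\Gamma\ge2+q$, and $T\ge\max\{T_0,(d^2\Gamma)^{1+\delta}\}$, where $T_0$ depends only on $\delta$ and $C_{\rm reg}$.*

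*(a) $S^\star(\Gamma)=\Theta_{\delta,C_{\rm reg}}(d\log T/\log\Gamma)$.*

*(b) If also $\Gamma\ge\min\{d,K\}$, then, uniformly in $T$ and $K$ as $\min\{d,\Gamma\}\to\infty$,*

$$S^\star(\Gamma)=(1+o(1))\,\frac{d\log(T/d^2)}{\log\Gamma}.$$

*Both statements also hold for the query complexity of batched-feedback learners.*

**Consequences and scope.** The bound (1) also matches Theorem 2 of Anonymous (2027) throughout the range of that theorem. Part (b) applies at minimax regret whenever $\log K\ge d$. In that regime, with $T=d^\alpha$ and fixed $\alpha>3$, the optimal number of updates is $(\alpha-2+o(1))d$. For $\alpha<3$ it is $o(d)$ by Theorem 2, so the exponent 3 cannot be lowered. When $\log K=o(d)$, we determine the order of the update complexity at minimax regret, but not its leading constant.

## 4 ALGORITHMS: MOVE AND TRIG

### 4.1 Design principles

A frozen design is costly when exploration keeps repeating one direction. Spreading exploration over $k$ independent directions reduces the cost to the $k$th root of the determinant growth. `MOVE` therefore lets its fine layers explore only when they can find $k$ such directions.

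Otherwise, every surviving action is close to the span of fewer than $k$ *pivot* actions. The fine layer estimates only the residuals. A single *reference layer* estimates the pivot means for all fine layers, so updates caused by low-dimensional exploration are paid for once.

Later pivots depend on earlier answers from the reference layer. To control this dependence, each fine layer reads the reference rewards through its own Gaussian mask.

### 4.2 Description of MOVE

**Parameters.** For $j\ge0$ put $w_j=(3/2)^j$ and $\rho_j=e^{w_j}$, and define

$$m=\min\{j\ge1:w_j\ge\tfrac18\log\Gamma\},\qquad k=m\lceil\log\Gamma\rceil,\qquad\sigma^2=m\sqrt\Gamma .$$

By minimality of $m$,

$$m\le w_m\le\max\{\tfrac32,\tfrac3{16}\log\Gamma\},\qquad\rho_m\le e^{3/2}\,\Gamma^{3/16}.\tag{3}$$

An *epoch with bound* $H\ge2d\Gamma$ is an interval of rounds inside $[H]$. It uses

$$D=d\log\Big(1+\frac H{d\Gamma}\Big),\qquad\varepsilon=\sqrt{\frac{\Gamma D}H},\qquad\Delta_j=\rho_j\varepsilon,\qquad u_j=\frac{\Delta_j}{20\sqrt{\Gamma w_j}},$$

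and the top index $L=\min\{j\ge m:\Delta_{j+1}\ge1\}$.

Let $H_0=\lceil d\Gamma\rceil$. With known horizon, `MOVE` always plays the first action if $T\le2H_0$. Otherwise it runs one epoch with $H=T$. The horizon-free version plays the first action for $H_0$ rounds and then runs the epochs $(H/2,H]$ for $H=2H_0,4H_0,\dots$, keeping all layer data.

**Layers.** The layers are visited in the following order.

| Layer $s$ | Ridge $\lambda_s$ | Update threshold $z_s$ |
|---|---|---|
| coarse, $j=L,\dots,m$ | $1$ | $w_j/4$ |
| reference, $\mathrm{ref}$ | $1$ | $w_m/4$ |
| fine, $j=m-1,\dots,0$ | $\Gamma$ | $k$ |

Layer $s$ maintains $V_s=\lambda_sI+\sum_i x_{i,a_i}x_{i,a_i}^\top$, summed over the rounds assigned to it. Its *snapshot* consists of the rounds assigned before its last refresh. The snapshot has design $\bar V_s$ and ridge estimate $\widehat\theta_s$.

Each round $i$ assigned to the reference layer receives independent standard normal masks $g_i^{(0)},\dots,g_i^{(m-1)}$, drawn once. Fine layer $j$ reads only

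$$\widetilde\theta_j=\bar V_{\rm ref}^{-1}\sum_{i\in\text{reference snapshot}}x_{i,a_i}\big(r_i+\sigma g_i^{(j)}\big).$$

**Pivot search.** Suppose fine layer $j$ receives the set $A$. For $P\subseteq A$, let $X_P$ have columns $(x_p)_{p\in P}$, and put

$$F(P)=u_j^{-2|P|}\det(X_P^\top\bar V_j^{-1}X_P),\qquad F(\varnothing)=1.$$

Start from $P=\varnothing$. While $|P|<k$ and some insertion or exchange of one element multiplies $F$ by more than 4, make that move.

If the search ends with $|P|<k$, write $x_a=\sum_{p\in P}c_{a,p}x_p+y_a$, where $y_a$ is orthogonal to the pivots in the $\bar V_j^{-1}$ inner product. The layer then predicts

$$\widehat\mu_j(a)=\sum_{p\in P}c_{a,p}\,x_p^\top\widetilde\theta_j+y_a^\top\widehat\theta_j.\tag{4}$$

A coarse layer predicts $\widehat\mu_j(a)=x_a^\top\widehat\theta_j$.

To *eliminate at $j$* is to replace $A$ by $\{a\in A:\widehat\mu_j(a)\ge\max_{b\in A}\widehat\mu_j(b)-2\Delta_j\}$. To *explore $a$ for $s$* is to play $a$, assign the round to layer $s$, and end the round. All ties follow a fixed order.

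**Algorithm 1** `MOVE`, round $t$ of an epoch

1. Let $\mathcal R=\{s:\log\det V_s-\log\det\bar V_s\ge z_s\}$. If $\mathcal R\ne\varnothing$ or an epoch begins, start a new batch: receive the pending rewards, refresh only the layers in $\mathcal R$, and load the epoch's parameters.
2. Observe the features and set $A=[K_t]$.
3. For $j=L,\dots,m$: if $\max_{a\in A}\|x_a\|_{\bar V_j^{-1}}>u_j$, explore a maximizer for $j$. Otherwise eliminate at $j$.
4. If $\max_{a\in A}\|x_a\|_{\bar V_{\rm ref}^{-1}}>u_m$, explore a maximizer for $\mathrm{ref}$.
5. For $j=m-1,\dots,0$: run the pivot search. If $|P|=k$, explore a uniformly random pivot for $j$. Otherwise eliminate at $j$.
6. Play the first action of $A$ and assign the round to no layer.

Lines 2–6 read only snapshots, epoch parameters, and the current action set, so Definition 1 holds. Since $F\le\max\{1,u_j^{-2k}\}$, the search makes $\mathcal O(k\log H)$ moves. Each round therefore takes time polynomial in $d$, $K$, and $\log H$.

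### 4.3 Description of TRIG

`TRIG` keeps one ridge estimate $\bar\theta$, with regularizer $dI$ and design $\bar V$, computed from all completed batches. Put

$$r=\min\{d,K\},\qquad D'=d+d\log(1+T/d^2),\qquad\varepsilon=\sqrt{2\Gamma D'/T}.$$

**Algorithm 2** `TRIG`, round $t$

1. If the features played in the current batch satisfy $\sum_i\|x_{i,a_i}\|_{\bar V^{-1}}^2\ge\Gamma$, start a new batch and recompute $(\bar\theta,\bar V)$.
2. Observe the features. Set $\widehat g_a=\max_b(x_b-x_a)^\top\bar\theta$ and $\omega_a=\varepsilon/(\varepsilon+\widehat g_a)$.
3. Choose a distribution $\pi$ such that $\omega_b(x_b^\top y)^2\le r\sum_a\pi_a\omega_a(x_a^\top y)^2$ for all actions $b$ and all $y\in\mathbb R^d$.
4. With probability $1/2$ propose $a\sim\pi$. Otherwise propose a maximizer $a$ of $\omega_a\|x_a\|_{\bar V^{-1}}^2$.
5. Play the proposal with probability $\omega_a$. Otherwise play an action with $\widehat g=0$.

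The theorem of Kiefer & Wolfowitz (1960), applied to the vectors $\sqrt{\omega_a}\,x_a$, gives the distribution in Line 3, because their span has dimension at most $r$.

## 5 REGRET AND POLICY UPDATE ANALYSIS

### 5.1 Exploring by volume tolerates stale designs

**Lemma 1 (Volume inequality).** *Let $V\succeq\bar V\succ0$, and let $X$ have linearly independent columns $x_1,\dots,x_k$. Then*

$$\frac1k\sum_{i=1}^k\|x_i\|_{V^{-1}}^2\ge\left(\frac{\det\bar V}{\det V}\,\det(X^\top\bar V^{-1}X)\right)^{1/k}.$$

*Proof.* Put $M=\bar V^{-1/2}V\bar V^{-1/2}\succeq I$. Factor $\bar V^{-1/2}X=OU$, where $O$ has orthonormal columns and $U$ is square. Then

$$\det(X^\top V^{-1}X)=\det(X^\top\bar V^{-1}X)\,\det(O^\top M^{-1}O).$$

By Cauchy interlacing, the last determinant is at least the product of the $k$ smallest eigenvalues of $M^{-1}$. The other eigenvalues are at most one, so this product is at least $\det M^{-1}$. Now apply the arithmetic–geometric mean inequality to the eigenvalues of $X^\top V^{-1}X$. □

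A fine layer can thus wait for $k$ units of log-determinant growth and lose only a factor $e$ in information per sample.

### 5.2 Masks let one sample serve every fine layer

Call a deterministic set of vectors *$u$-admissible* if it has at most $K$ elements, each of norm at most $u$, and spans at most $d$ dimensions.

**Lemma 2 (Masked reuse).** *Let $\eta$ have independent, centered, 1-sub-Gaussian coordinates. Let $Y=\eta+\tau g$, where $\tau\ge1$ and $g$ is an independent standard normal vector. Let $\mathcal B$ be $u$-admissible, and let $B\in\mathcal B\cup\{0\}$ be conditionally independent of $\eta$ given $Y$. Then*

$$\|B^\top\eta\|_{L_2}\le Cu\,(1+\sqrt q/\tau).$$

An arbitrary selection could have error of order $u\sqrt q$. With $\tau=\Gamma^{1/4}$, the selection error and the mask both contribute only about $u\Gamma^{1/4}$. This saving pays for all the pivots.

If layer $j$ eliminates from $A$ in round $t$, define its *prediction excess* by

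$$\xi_{j,t}=\Big(\max_{a\in A}|\widehat\mu_j(a)-\mu(a)|-\Delta_j\Big)_+ .$$

Otherwise set $\xi_{j,t}=0$.

**Lemma 3 (Prediction excess).** *In every round of an epoch, $\sum_{j=0}^L\|\xi_{j,t}\|_{L_2}\le C\varepsilon$.*

Both lemmas are proved in Section C.

### 5.3 Summing over layers costs only a constant

**Regret.** Consider elimination at $j$, and let $a^\star$ be a best action in $A$. If $a^\star$ is removed, the empirical maximizer beats it by more than $2\Delta_j$ in predicted mean. Hence the best surviving mean drops by at most $2\xi_{j,t}$. Every survivor $a$ also satisfies $\mu(a^\star)-\mu(a)\le4\Delta_j+2\xi_{j,t}$.

It follows that an action surviving layer $j$ has regret at most $4\Delta_j+2\sum_i\xi_{i,t}$. An action explored for layer $L$ has regret at most $2\le4\Delta_{L+1}$. Let $N_s$ count the epoch's assignments to layer $s$. The regret of the epoch is at most

$$4H\Delta_0+4\Delta_mN_{\rm ref}+4\sum_{j=0}^L\Delta_{j+1}N_j+2\sum_t\sum_{j=0}^L\xi_{j,t}.\tag{5}$$

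Section D bounds (5) by $CH\varepsilon$ in $L_2$ and sums over epochs.

**Updates.** Each refresh of layer $s$ uses at least $z_s$ units of log-determinant growth. By round $T$, the total growth of any layer is at most $d\log(1+T/d)$. The thresholds are the same in all epochs, and

$$\sum_s\frac1{z_s}\le\sum_{j\ge m}\frac4{w_j}+\frac4{w_m}+\frac mk=\frac{16}{w_m}+\frac1{\lceil\log\Gamma\rceil}\le\frac{129}{\log\Gamma}.\tag{6}$$

This proves the known-horizon update bound in Theorem 1.

### 5.4 The leading constant and the lower bound

Each completed batch of `TRIG` multiplies the determinant by at least $1+\Gamma$. Its regret analysis splits the stale estimation error into two parts. The reweighted design controls one part at cost $r$, and the second proposal controls the other at cost $\Gamma$. These costs add (Section E).

The lower bound uses a sequence of directions that divides the available determinant growth equally among the stages. Skipping a query in a constant fraction of the stages then causes large regret (Section F).

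## A BASIC TOOLS

### A.1 Ridge error and accumulated information

Let the rows of $X$ be the selected features, and let $V=\lambda I+X^\top X$ with $\lambda\ge1$. For every $y$, the ridge estimate satisfies

$$y^\top(\widehat\theta-\theta_\star)=-\lambda y^\top V^{-1}\theta_\star+(XV^{-1}y)^\top\eta.\tag{7}$$

The first term has absolute value at most $\sqrt\lambda\,\|y\|_{V^{-1}}$. The weight vector $XV^{-1}y$ has norm at most $\|y\|_{V^{-1}}$ and lies in the column space of $X$.

Let $V_i=\lambda I+\sum_{l<i}x_lx_l^\top$ with $\|x_l\|_2\le1$. The elliptical potential inequality (Abbasi-Yadkori et al., 2011) states that

$$\sum_{i\le n}\|x_i\|_{V_i^{-1}}^2\le2\log\frac{\det V_{n+1}}{\lambda^d}\le2d\log\Big(1+\frac n{d\lambda}\Big).\tag{8}$$

### A.2 A maximal inequality

**Lemma 4.** *Let $\eta$ have independent, centered, 1-sub-Gaussian coordinates. Let $\mathcal B$ be $u$-admissible and put $Z=\max_{\beta\in\mathcal B}|\beta^\top\eta|$. For $y\ge0$,*

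$$\big\|(Z-4u\sqrt q-uy)_+\big\|_{L_2}\le\sqrt8\,u\,e^{-y^2/16}.$$

*In particular, $\|Z\|_{L_2}\le8u\sqrt q$.*

*Proof.* A union bound gives $\mathbb P(Z>ux)\le2Ke^{-x^2/2}$. A $1/2$-net of the unit sphere of $\operatorname{span}\mathcal B$ gives $\mathbb P(Z>ux)\le5^de^{-x^2/8}$. Together they yield $\mathbb P(Z>ux)\le e^{2q-x^2/8}$. Hence, for $x\ge0$,

$$\mathbb P\big(Z>u(4\sqrt q+y+x)\big)\le e^{-(y^2+x^2)/8}.$$

Multiply by $2x$ and integrate. The last claim uses $y=0$ and $q\ge\log2$. □

## B CONDITIONAL INDEPENDENCE OF LAYER DATA

Give each layer $s$ an independent copy $\eta^s$ of the noise sequence, and take one more copy for unassigned rounds. Let the reward in round $t$ use entry $t$ of the copy belonging to that round's layer. The action and the assignment are chosen before any entry with index $t$ is read, so this process has the original law. Draw the masks for all rounds in advance, and give each fine layer its own seeds for sampling pivots.

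The *record* of a layer lists, for each round, whether it is reached, its incoming set, its pivots, any action assigned to it, and whether it refreshes. Let $\mathcal G$ be generated by all seeds and all noise copies except $\eta^{\rm ref}$.

**Lemma 5.** *(i) The record of each layer is independent of that layer's noise copy.*

*(ii) The reference record is $\mathcal G$-measurable. The record of fine layer $j$ through round $t$ is a function of $\mathcal G$ and the variables $\eta_i^{\rm ref}+\sigma g_i^{(l)}$, where $j<l<m$ and $i$ lies in the reference snapshot of round $t$.*

*Proof.* A layer's exploration test and pivot search use its incoming set and its frozen design. That design changes only on the layer's own trigger. By induction on rounds, its record is determined by its incoming sets and its seeds.

At a refresh, all rewards assigned to the layer are available, whenever other layers may have requested updates. The sets it passes on are therefore determined by its record together with:

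- its own noise copy, for a coarse layer;
- nothing further, for the reference layer;
- its own noise copy, the reference record, and the snapshot values $\eta_i^{\rm ref}+\sigma g_i^{(j)}$, for fine layer $j$.

Epochs are deterministic, snapshots only grow, and the relative order of layers never changes. Induction along that order proves both claims. □

## C MASKED REUSE AND PREDICTION EXCESS

### C.1 Proof of Lemma 2

Put $t_i=Y_i/\tau^2$ and

$$\psi_i(t)=\log\mathbb E\exp\Big(t\eta_i-\frac{\eta_i^2}{2\tau^2}\Big).$$

Given $Y$, the coordinates of $\eta$ are independent. The conditional law of $\eta_i$ has density $\exp(t_i\eta_i-\eta_i^2/(2\tau^2)-\psi_i(t_i))$ with respect to its original law. Jensen's inequality, $\mathbb E\eta_i^2\le1$, and sub-Gaussianity give

$$-\frac1{2\tau^2}\le\psi_i(t)\le\frac{t^2}2.$$

**Conditional means.** Let $\bar\eta_i=\mathbb E[\eta_i\mid Y]=\psi_i'(t_i)$ and $h=|t_i|+1/\tau$. By convexity,

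$$\pm\bar\eta_i\le\frac{\psi_i(t_i\pm h)-\psi_i(t_i)}h\le\frac{2h^2+h^2/2}h=\frac52\Big(|t_i|+\frac1\tau\Big).$$

Each $t_i$ is $(\sqrt2/\tau)$-sub-Gaussian. The $\bar\eta_i$ are independent and centered, so the moment characterization of sub-Gaussianity (Boucheron et al., 2013, Theorem 2.1) makes them $(C/\tau)$-sub-Gaussian. Lemma 4 gives

$$\mathbb E\max_{\beta\in\mathcal B}(\beta^\top\bar\eta)^2\le Cu^2q/\tau^2.\tag{9}$$

**Conditional variances.** For an independent standard normal $\zeta$,

$$\mathbb Ee^{3\eta_i^2/8}=\mathbb Ee^{\sqrt{3/4}\,\zeta\eta_i}\le\mathbb Ee^{3\zeta^2/8}=2.$$

Since $t\eta\le2t^2+\eta^2/8$, we obtain $\mathbb E[e^{\eta_i^2/4}\mid Y]\le2e^{1/2+2t_i^2}$. Jensen's inequality then gives $\mathbb E[\eta_i^2\mid Y]\le5+8t_i^2$.

Let $\varsigma_i$ be independent uniform signs. The variables $\varsigma_it_i$ are $(\sqrt2/\tau)$-sub-Gaussian, so Lemma 4 gives

$$\mathbb E\max_{\beta\in\mathcal B}\sum_i\beta_i^2t_i^2\le\mathbb E\max_{\beta\in\mathcal B}\Big(\sum_i\beta_i\varsigma_it_i\Big)^2\le Cu^2q/\tau^2.\tag{10}$$

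Finally, conditional independence implies

$$\mathbb E[(B^\top\eta)^2\mid Y,B]\le(B^\top\bar\eta)^2+5u^2+8\sum_iB_i^2t_i^2.$$

Take expectations and apply (9) and (10). □

### C.2 Proof of Lemma 3

**Pivot geometry.** Suppose the search at fine layer $j$ ends with $|P|<k$, and let $a\notin P$. Inserting $a$ multiplies $F$ by $\|y_a\|_{\bar V_j^{-1}}^2/u_j^2$.

Exchanging $p$ for $a$ multiplies $F$ by at least $c_{a,p}^2$. Indeed, the distance from $x_a$ to the span of the other pivots is at least $|c_{a,p}|$ times the distance from $x_p$ to that span.

Since the search has stopped,

$$\|y_a\|_{\bar V_j^{-1}}\le2u_j,\qquad|c_{a,p}|\le2.\tag{11}$$

These bounds are immediate for $a\in P$. For a coarse layer that eliminates, set $P=\varnothing$ and $y_a=x_a$. Then (4) and (11) hold for it as well.

**Error from the layer's own data.** Condition on the record of layer $j$, and suppose it eliminates in round $t$. By Lemma 5(i), its noises retain their product law. By (7) and (11),

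$$\max_{a\in A}|y_a^\top(\widehat\theta_j-\theta_\star)|\le2u_j\sqrt\Gamma+Z,$$

where $Z$ is the maximum in Lemma 4 for a $2u_j$-admissible set. Also,

$$\Delta_j=20u_j\sqrt{\Gamma w_j}\ge2u_j\big(\sqrt\Gamma+4\sqrt q+5\sqrt{w_j}\big).$$

The excess of this error over $\Delta_j$ therefore has $L_2$ norm at most

$$2\sqrt8\,u_je^{-25w_j/16}\le\Delta_j\rho_j^{-3/2}=\varepsilon\rho_j^{-1/2}.\tag{12}$$

**Error from the pivots.** Fix a fine layer $j$ and condition on $\mathcal G$. This fixes the reference snapshot's feature matrix $X$ and determines whether round $t$ passes Line 4. Suppose it does. The vectors $\beta_a=X\bar V_{\rm ref}^{-1}x_a$, for the actions present at Line 4, form a $u_m$-admissible set.

Fix a position $l\in[k]$. Let $B=\beta_p$ if layer $j$ eliminates and has an $l$th pivot $p$. Otherwise let $B=0$. In the first case, (7) gives

$$|x_p^\top(\widetilde\theta_j-\theta_\star)|\le u_m+|B^\top\eta^{\rm ref}|+\sigma|B^\top g^{(j)}|,$$

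with all vectors restricted to the snapshot.

By Lemma 5(ii), $B$ is a function of the masked vectors of the fine layers above $j$. It is thus independent of $g^{(j)}$, and the last term has $L_2$ norm at most $\sigma u_m$.

Append independently masked copies of $\eta^{\rm ref}$ to those vectors until there are exactly $m$. Their average is $Y=\eta^{\rm ref}+\tau g$, where $\tau=\sigma/\sqrt m=\Gamma^{1/4}$. Their deviations from the average are independent of $(\eta^{\rm ref},Y)$, because the masks are Gaussian. Hence $B$ is conditionally independent of $\eta^{\rm ref}$ given $Y$, and Lemma 2 gives $\|B^\top\eta^{\rm ref}\|_{L_2}\le Cu_m\Gamma^{1/4}$.

By (3), each pivot error has $L_2$ norm at most

$$C\sqrt m\,\Gamma^{1/4}u_m\le C\sqrt m\,\rho_m\Gamma^{-1/4}\varepsilon\le C\sqrt m\,\Gamma^{-1/16}\varepsilon.$$

**Summation.** There are $m$ fine layers. Each uses fewer than $k$ pivots, with coefficients at most 2 in absolute value. Together with (12), this gives

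$$\sum_j\|\xi_{j,t}\|_{L_2}\le\varepsilon\sum_{j\ge0}\rho_j^{-1/2}+Ckm^{3/2}\Gamma^{-1/16}\varepsilon.$$

The series converges, and $km^{3/2}\le C(\log\Gamma)^{7/2}$ by (3). The right side is therefore at most $C\varepsilon$. □

## D EXPLORATION COUNTS AND PROOF OF THEOREM 1

Fix an epoch. Since $H\ge2d\Gamma$, we have $D\ge d$. After Line 1, every layer satisfies $\det V_s\le e^{z_s}\det\bar V_s$, and hence $V_s\preceq e^{z_s}\bar V_s$.

### D.1 Coarse and reference layers

Let $j\ge m$. Since $\log\Gamma\le8w_j$,

$$d\log(1+H/d)\le D+d\log\Gamma\le9w_jD.$$

Each feature $x$ assigned to $j$ satisfies $\|x\|_{V_j^{-1}}^2\ge\rho_j^{-1/4}u_j^2$. Thus (8) gives $N_j\le18w_j\rho_j^{1/4}D/u_j^2$. Using $\rho_{j+1}=\rho_j^{3/2}$ and $\Gamma D=H\varepsilon^2$, we get

$$\Delta_{j+1}N_j\le CH\varepsilon\,w_j^2\rho_j^{-1/4}.\tag{13}$$

The reference layer has the same ridge and thresholds as layer $m$. Hence the bound (13) with $j=m$ also applies to $\Delta_mN_{\rm ref}$.

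### D.2 Fine layers

Let $j<m$, and let $I_t$ indicate that round $t$ is assigned to $j$. Put $\ell_t=I_t\|x_{t,a_t}\|_{V_j^{-1}}^2\in[0,1]$. Let $\bar\ell_t$ be its conditional expectation just before the round's uniform draw.

The search maintains $F(P)\ge1$, and $z_j=k$. Lemma 1 therefore gives $\bar\ell_t\ge I_tu_j^2/e$.

By (8), $\sum_t\ell_t\le2D$. Orthogonality of martingale differences gives $\mathbb E(\sum_t(\ell_t-\bar\ell_t))^2\le2D$. Consequently

$$\|N_j\|_{L_2}\le\frac{e\,(2D+\sqrt{2D})}{u_j^2},\qquad\Delta_{j+1}\|N_j\|_{L_2}\le CH\varepsilon\,w_j\rho_j^{-1/2}.\tag{14}$$

### D.3 Known-horizon and horizon-free guarantees

The bounds (13) and (14) are summable over $j$. Apply them, Lemma 3, and Minkowski's inequality to (5). The regret of an epoch, or of any fixed initial part of it, has $L_2$ norm at most $CH\varepsilon=Cf(H)$, where

$$f(H)=\sqrt{dH\Gamma\log\big(1+H/(d\Gamma)\big)}.$$

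This argument permits retained data: Lemma 5 concerns the whole run, and (8) was applied to at most $H$ observations.

For $n\le2H_0\le4d\Gamma$ we have $f(n)\ge n/\sqrt5$. This covers the rounds in which `MOVE` plays the first action by default, and completes the known-horizon case.

In the horizon-free case, the last epoch bound is at most $2T$. Since $f(H/2)\le f(H)/\sqrt2$ and $f(2T)\le2f(T)$, the epoch bounds sum to at most $Cf(T)$.

Layer refreshes are counted by (6). If $T>H_0$, epoch starts add $\lceil\log_2(T/H_0)\rceil\le\log_2(T/d)$ updates. Otherwise they add none.

Finally, take $\Gamma=2+q$. Then $\Gamma\le4q$ and $\log\Gamma\le d\log3$. The epoch starts thus contribute at most $2d\log(1+T/d)/\log\Gamma$ updates, which proves (1). □

## E PROOF OF THEOREM 2

Within a batch, define

$$h=\bar V^{1/2}(\bar\theta-\theta_\star),\qquad v_t=\bar V^{-1/2}x_{t,a_t},\qquad G_t=\sum_{i<t,\ i\text{ in the batch}}v_iv_i^\top,\qquad h_t=(I+G_t)^{-1}h.$$

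Let $G$ be the corresponding sum over the whole batch, and put $\mathcal D=h^\top[I-(I+G)^{-1}]h$. Since $\|v_t\|_2^2\le1/d$, every batch has $\operatorname{tr}G\le\Gamma+1$.

**Updates.** A batch that ends in an update has $\operatorname{tr}G\ge\Gamma$, and hence $\det(I+G)\ge1+\Gamma$. Summing over batches,

$$\sum\operatorname{tr}G\le T/d,\qquad\sum\log\det(I+G)\le d\log(1+T/d^2).\tag{15}$$

Both update bounds follow.

**One round.** Let $\mathbb E_t$ average over the action draw. Let $a^\star$ be optimal, and put $v_\star=\bar V^{-1/2}x_{a^\star}$ and $\omega_\star=\omega_{a^\star}$. Lines 3–5 give

$$\mathbb E_t\widehat g_{a_t}\le\varepsilon,\qquad\omega_\star(v_\star^\top h_t)^2\le2r\,\mathbb E_t(v_t^\top h_t)^2,\qquad\omega_\star\|v_\star\|_2^2\le2\,\mathbb E_t\|v_t\|_2^2.$$

The regret of the round equals $\widehat g_{a_t}-\widehat g_{a^\star}+v_t^\top h-v_\star^\top h$. The inequality $|y|\le c+y^2/(4c)$ gives

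$$|v_t^\top h|\le\varepsilon+\frac{(v_t^\top h)^2}{4\varepsilon},\qquad|v_\star^\top h|\le\varepsilon+\widehat g_{a^\star}+\frac{\omega_\star(v_\star^\top h)^2}{4\varepsilon}.$$

For any $v$, we have $(v^\top h)^2\le2(v^\top h_t)^2+2\|v\|_2^2\|h-h_t\|_2^2$. The conditional expected regret is therefore at most

$$3\varepsilon+\frac1{2\varepsilon}\,\mathbb E_t\Big[(2r+1)(v_t^\top h_t)^2+3\|v_t\|_2^2\,\|h-h_t\|_2^2\Big].\tag{16}$$

**One batch.** By the Sherman–Morrison formula, round $t$ increases $h^\top[I-(I+G_t)^{-1}]h$ by at least $(v_t^\top h_t)^2/2$. Hence $\sum_t(v_t^\top h_t)^2\le2\mathcal D$.

The matrix $I-(I+G_t)^{-1}$ lies between $0$ and $I$, so it dominates its square. Hence $\|h-h_t\|_2^2\le\mathcal D$.

On every path, the brackets in (16) thus sum over the batch to at most

$$[4r+2+3(\Gamma+1)]\,\mathcal D\le12\Gamma\mathcal D.$$

**All batches.** After refitting on the batch, the squared estimation error in the new design norm is $\|h+\sum_tv_t\eta_t\|_{(I+G)^{-1}}^2$.

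Condition on the learner's seeds and on the noises before the batch. The batch's actions and endpoint are then fixed, while its noises retain their product law. The expectation of the new squared error is at most

$$h^\top(I+G)^{-1}h+\operatorname{tr}\big(G(I+G)^{-1}\big)\le\|h\|_2^2-\mathcal D+\log\det(I+G).$$

Initially $\|h\|_2^2\le d$. Pad the run with empty batches so that there are exactly $T$, and telescope. By (15), $\mathbb E\sum\mathcal D\le D'$. Therefore

$$\mathbb ER_T\le3T\varepsilon+\frac{6\Gamma D'}\varepsilon=6\sqrt{2T\Gamma D'}\le9\sqrt{T\Gamma D'}.\qquad\square$$

## F FEEDBACK LOWER BOUND

As in Li et al. (2024) and Ruan et al. (2021), an extra coordinate cancels the part of the parameter that is already known. Counting stages without a query follows Anonymous (2027). A Gaussian prior with disclosed side information also appears in Jin (2026).

### F.1 Directions with equal determinant growth

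We need the following form of the geometric mean decomposition. If $M\succ0$ is an $n\times n$ matrix and $\gamma=(\det M)^{1/n}$, then some orthogonal $O$ makes the leading principal minors of $O^\top MO$ equal to $\gamma,\gamma^2,\dots,\gamma^n$.

To see this, choose a unit vector $o_1$ with $o_1^\top Mo_1=\gamma$. It exists because $\gamma$ lies between the extreme eigenvalues. The Schur complement on $o_1^\perp$ has determinant $\gamma^{n-1}$, so induction applies.

Set

$$N=\lfloor T/n\rfloor\ge\frac T{2n},\qquad\lambda=\frac{4d}{\kappa^2},\qquad\gamma=\Big(1+\frac{\kappa N}{16d}\Big)^{(d-1)/n},\qquad\Delta^2=\frac{\kappa(\gamma-1)}N.$$

Let $E=\frac12[I_{d-1}\ \ 0]\in\mathbb R^{(d-1)\times n}$, and apply the decomposition to $M=I_n+\frac N{\kappa\lambda}E^\top E$. The columns $x_1,\dots,x_n$ of $EO$ have norm at most $1/2$.

Put $W_i=\lambda I+\frac N\kappa\sum_{l\le i}x_lx_l^\top$. Sylvester's identity gives $\det W_i=\lambda^{d-1}\gamma^i$. By the matrix determinant lemma,

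$$x_i^\top W_{i-1}^{-1}x_i=\Delta^2\qquad(1\le i\le n).\tag{17}$$

### F.2 Proof of Theorem 3

**Instance.** Before the interaction, draw $\vartheta\sim\mathcal N(0,I_{d-1}/\lambda)$. Also draw auxiliary observations $Y_i=x_i^\top\vartheta+\zeta_i$, with independent $\zeta_i\sim\mathcal N(0,\kappa/N)$. Put $\vartheta_i=\mathbb E[\vartheta\mid Y_1,\dots,Y_i]$ and $\theta_\star=(\vartheta,1/2)$.

Stage $i$ lasts $N$ rounds and offers the two actions $\pm(x_i,-2x_i^\top\vartheta_{i-1})$. Any remaining rounds offer zero features. The reward noise is standard normal.

The two means in stage $i$ are $\pm Z_i$, where $Z_i=x_i^\top(\vartheta-\vartheta_{i-1})$. Given $Y_1,\dots,Y_{i-1}$, the precision of $\vartheta$ is $W_{i-1}$. Thus (17) gives $Z_i\sim\mathcal N(0,\Delta^2)$.

Let $\mathcal E$ be the event that $\vartheta$ and all the $\vartheta_i$ have norm at most $1/2$. On $\mathcal E$, the instance satisfies Assumption 1. Doob's maximal inequality gives

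$$\mathbb P(\mathcal E^c)\le4\,\mathbb E\|\vartheta\|_2^2\le\kappa^2.$$

Extend the learner in any fixed way to features of norm greater than one.

**Information before a stage.** Let $\mathcal H_i$ be generated by the learner's seed, $Y_1,\dots,Y_{i-1}$, and all rewards generated before stage $i$.

Take a reward from a stage $l<i$, multiply it by the chosen sign, and add $x_l^\top\vartheta_{l-1}$. The result is $x_l^\top\vartheta$ plus independent standard normal noise. Hence $\vartheta$ is Gaussian given $\mathcal H_i$, with precision

$$W_{i-1}+N\sum_{l<i}x_lx_l^\top\preceq(1+\kappa)W_{i-1}.$$

In particular, $\operatorname{Var}(Z_i\mid\mathcal H_i)\ge\Delta^2/(1+\kappa)$. Writing $b_i=\mathbb E[Z_i\mid\mathcal H_i]$, we obtain

$$\mathbb Eb_i^2\le\kappa\Delta^2,\qquad\mathbb E[\,|Z_i|\mid\mathcal H_i]\ge\sqrt{\frac2{\pi(1+\kappa)}}\,\Delta\ge\frac\Delta2.$$

**Stages without a query.** Let $F_i$ be the event that no query occurs between the first and last actions of stage $i$. Until such a query occurs, the learner sees no reward from the stage. So $F_i$ is $\mathcal H_i$-measurable, and on $F_i$ so are all actions of the stage.

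Choosing the sign $\varsigma$ costs $|Z_i|-\varsigma Z_i\ge0$. The conditional expected regret of the stage is therefore at least

$$N\,\mathbf 1\{F_i\}\Big(\frac\Delta2-|b_i|\Big)\ge N\Big(\frac\Delta4\mathbf 1\{F_i\}-\frac{b_i^2}\Delta\Big).$$

The query budget applies to every instance in $\mathcal E$. Outside $\mathcal E$, at most $n$ stages contain a query. Hence

$$\sum_i\mathbb P(F_i)\ge n-(1-17\kappa)n-\kappa^2n\ge16\kappa n.$$

Summing over stages gives $\mathbb ER_T\ge3\kappa nN\Delta$.

**Removing inadmissible instances.** By Cauchy–Schwarz,

$$\mathbb E[R_T\mathbf 1\{\mathcal E^c\}]\le2N\sum_i\mathbb E[\,|Z_i|\mathbf 1\{\mathcal E^c\}]\le2\kappa nN\Delta.$$

Thus $\sup_\nu\mathbb E_\nu R_T\ge\kappa nN\Delta$. The square of the right side is $\kappa^3n^2N(\gamma-1)$. Substituting $N\ge T/(2n)$ proves the theorem. □

### F.3 Proof of Corollary 1

Theorem 1 gives the upper bound in (a). Theorem 2 gives the upper bound in (b), because $1+\log(1+T/d^2)\le2\log(1+T/d)$ and $T/d^2\ge\Gamma\to\infty$.

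For the lower bounds, put $\Lambda=\log(T/d^2)$. The horizon condition implies

$$\Lambda\ge(1+\delta)\log\Gamma,\qquad\Lambda\ge\frac\delta{1+\delta}\log T.$$

Fix $0<\kappa\le\min\{1/34,\delta/3\}$. For a constant $z_0\ge1$ chosen below, set

$$z=\max\{z_0,(1+3\kappa)\log\Gamma\},\qquad n=\lfloor(d-1)\Lambda/z\rfloor.$$

Suppose $T$ exceeds a sufficiently large constant depending on $\kappa$, $\delta$, and $z_0$. Then $z\le\Lambda$, so $d-1\le n\le d\Lambda\le T$ and $n\ge d\Lambda/(4z)$. Moreover,

$$\log\frac{\kappa T}{32dn}\ge\Lambda-\log\frac{32\Lambda}\kappa\ge(1-\kappa)\Lambda.$$

By Theorem 3, a learner with at most $(1-17\kappa)n$ expected queries has squared worst-case regret at least

$$dT\Lambda\cdot\frac{\kappa^3}{8z}\big(e^{(1-\kappa)z}-1\big).$$

The square of the target (2) is at most

$$dT\Lambda\cdot C_{\rm reg}^2(1+1/\delta)\,e^{z/(1+3\kappa)}.$$

Since $1-\kappa>1/(1+3\kappa)$, we can choose $z_0=z_0(\kappa,\delta,C_{\rm reg})$ so that the first quantity is larger for all $z\ge z_0$. Every learner satisfying (2) therefore has

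$$\sup_\nu\mathbb E_\nu Q_T>(1-17\kappa)\left\lfloor\frac{(d-1)\log(T/d^2)}{\max\{z_0,(1+3\kappa)\log\Gamma\}}\right\rfloor .$$

A learner obeying Definition 1 is a batched-feedback learner with $Q_T=S_T$. One fixed value of $\kappa$ proves (a). Letting $\min\{d,\Gamma\}\to\infty$ and then $\kappa\to0$ proves (b). □
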